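\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mH}{\mathcal{H}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\sf On a Short Proof of Semi-parametric\\ Bernstein-von Mises Theorems for BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian regression trees and forests (Bayesian CART and BART) come with credible intervals, and one would like to use these as confidence intervals. Ro\v{c}kov\'a (2019) justified this for linear functionals through an adaptive Bernstein-von Mises theorem under self-similarity. We give a short, self-contained proof of that theorem and of its two companions, for a fixed histogram and for the average of a forest. One integration by parts bounds the distance to normality in terms of two random variables that are sub-Gaussian under the Bayesian model. Jensen's inequality then bounds their second moments under the true model. The proof uses no tests, sieves, covering numbers or localization, and it quotes no posterior concentration theorem. It also gives rates in the Wasserstein distance.
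\end{abstract}

\section{Introduction}
This note concerns the shape of the posterior distribution of a linear functional under a tree or forest prior. A Bernstein-von Mises (BvM) theorem says that the shape is asymptotically Gaussian, centered at an efficient estimator and with the matching variance. In infinite-dimensional models this cannot be taken for granted (Freedman, 1999). Priors that adapt to the smoothness of the truth are especially prone to bias (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015).

The setting is regression with fixed design points $x_i\in[0,1]^p$,
\begin{equation}\label{model}
Y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\stackrel{iid}{\sim}\mN(0,1),\qquad 1\le i\le n.
\end{equation}
For a weight function $a$, the functional and its efficient estimator are
\[
\Psi(f)=\frac1n\sum_{i=1}^n a(x_i)f(x_i)\qquad\text{and}\qquad \Psi_n=\frac1n\sum_{i=1}^n a(x_i)Y_i .
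\]

Ro\v{c}kov\'a (2019), cited below as R19, proved three BvM theorems in this setting. The main one, Theorem 5.1, treats Bayesian CART with $p=1$ and a self-similar truth. Theorem 4.1 treats a fixed partition, and Theorem 5.2 treats BART with $a\equiv1$. The proofs follow the Laplace transform method of Castillo and Rousseau (2015) and localize the posterior twice. The concentration theorems of Ro\v{c}kov\'a and van der Pas (2020) and Ro\v{c}kov\'a and Saha (2019), extended to Laplace step heights, confine it to good partitions. For Gaussian heights, the misspecified concentration theorem of Kleijn and van der Vaart (2006) then confines it within each partition. Later BvM results for trees concern other settings. Castillo and Ro\v{c}kov\'a (2021) reach functionals of dyadic CART through a non-parametric BvM theorem, and Breunig et al.\ (2025) study BART with missing outcomes.

The closest work in method is Rosa (2026), who derives semi-parametric BvM theorems from Stein's method. The integration by parts below is the linear Gaussian case of the identity behind Lemma 1 of that paper; see also Ley et al.\ (2017) for scalar parameters. Rosa's bound involves a smooth cutoff and is evaluated on posterior contraction sets, which have to be supplied separately.

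The simplification offered here is that no such sets are needed. The error terms in Stein's identity have explicit distributions when $f$ is drawn from the prior and $Y$ is drawn given $f$. The entropy inequality of Donsker and Varadhan (1975) turns this into a bound under \eqref{model}. Comparing the true and Bayesian laws is a familiar device in the study of consistency and rates (Barron, 1999; Zhang, 2006; Kleijn, 2021). Applied to the Stein error, it gives one inequality, Proposition \ref{prop}, that covers both tree priors, both priors on step heights and all three theorems. The theorems keep the numbers they have in R19.

\subsection{Notation}
A function is identified with the vector of its values at the design points. We write $\|\cdot\|_2$ for the Euclidean norm and $\|g\|_L=\|g\|_2/\sqrt n$. The class $\mH_p^\alpha$ consists of the functions on $[0,1]^p$ with $|g|\le C$ and $|g(x)-g(y)|\le C\|x-y\|_2^\alpha$ for a constant $C$. Constants, including those hidden in $\lesssim$ and $\asymp$, do not depend on $n$. The letter $N$ denotes a standard normal variable independent of everything else.

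\section{Rudiments}
We measure the distance to normality by
\[
W(\nu_1,\nu_2)=\sup\Big\{\Big|\int h\,d\nu_1-\int h\,d\nu_2\Big|:\ h\text{ is $1$-Lipschitz}\Big\}.
\]
This dominates the bounded Lipschitz metric used in R19. Convergence of its expectation to zero therefore implies weak convergence in probability.

Let $\Pi$ be a prior on a parameter $\theta$ that determines $f$. There are two natural joint laws for $(\theta,Y)$.
\begin{itemize}
\item Under $\P$, the data follow \eqref{model} and $\theta$ is drawn from the posterior. The symbol $\E$ refers to this law.
\item Under $\Q$, the parameter is drawn from $\Pi$, and $Y-f$ is a standard normal vector independent of $\theta$.
\end{itemize}
Let $\phi_0$ and $\phi_\Pi$ be the densities of $Y$ under these two laws, and put
\[
R_n=\E\log\frac{\phi_0(Y)}{\phi_\Pi(Y)}\ge0,\qquad \rho_n=4R_n+2 .
\]
For any set $B$ of positive prior mass,
\[
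\frac{\phi_\Pi(Y)}{\phi_0(Y)}\ge\Pi(B)\int e^{\varepsilon'(f-f_0)-\|f-f_0\|_2^2/2}\,d\Pi(\theta\mid B),
\]
so Jensen's inequality gives the standard bound
\begin{equation}\label{resolv}
R_n\le-\log\Pi(B)+\tfrac12\sup_B\|f-f_0\|_2^2 .
\end{equation}

\begin{lemma}\label{transfer}
Every function $H\ge0$ of $(\theta,Y)$ satisfies $\E H\le R_n+\log\E_\Q e^H$. In particular, if $\E_\Q e^{sG}\le e^{s^2/2}$ for all real $s$, then $\E G^2\le\rho_n$.
\end{lemma}
\begin{proof}
The conditional law of $\theta$ given $Y$ is the same under $\P$ and $\Q$, so $d\Q/d\P=\phi_\Pi/\phi_0$. By Jensen's inequality,
\[
\E H-R_n=\E\log\big(e^H\phi_\Pi/\phi_0\big)\le\log\E_\Q e^H .
\]
For the second claim take $H=G^2/4$ and note that $\E_\Q e^{G^2/4}=\E_\Q e^{GN/\sqrt2}\le\E e^{N^2/4}=\sqrt2$.
\end{proof}

\section{Tree and Forest Priors}
A tree partition $\mT=\{\Omega_k\}_{k=1}^K$ arises from $[0,1]^p$ by $K-1$ successive splits. Each split cuts one cell along one coordinate at an observed value. Let $\mathcal V^K$ be the set of these partitions. It will not matter whether cells without design points are permitted.

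A forest is an ensemble $\mE=(\mT^1,\dots,\mT^T)$, where tree $t$ has $K^t$ cells with step heights $\beta^t\in\mathbb R^{K^t}$. The regression function is the sum of the $T$ step functions. Thus $\theta=(\mE,\beta)$ and
\[
f=X\beta,
\]
where $\beta$ stacks the heights and the columns of $X=X(\mE)$ are the indicators of all the cells. We write $a_\mE$ and $f_0^\mE$ for the orthogonal projections of $a$ and $f_0$ onto the column space of $X$. When $T=1$ we write $\mT$ in place of $\mE$. The number $T$ is fixed, and the pairs $(\mT^t,\beta^t)$ are independent under the prior.

\subsection{Priors on Partitions}
Each tree has one of two priors. Under the prior of Denison et al.\ (1998), $K$ is Poisson with a fixed parameter, conditioned on $K\ge1$ and $\mathcal V^K\neq\emptyset$, and $\mT$ is uniform on $\mathcal V^K$. Under the Galton-Watson prior of Chipman et al.\ (1998), a node at depth $l$ splits with probability
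\[
p_l=q(1+l)^{-\delta},\qquad 0<q<1,\quad\delta>0 .
\]
The coordinate and then the split value are uniform among those available.

\subsection{Priors on Step Heights}
Given a tree with $K$ cells, its heights are either $\mN_K(0,\Sigma)$ or independent with Laplace density $(\lambda/2)e^{-\lambda|\cdot|}$. We use the two specifications of R19.
\begin{itemize}
\item The {\sl CART prior} has $T=1$. The eigenvalues of $\Sigma$ lie in $[c,Cn]$ for constants $c,C>0$, or $\lambda>0$ is fixed.
\item The {\sl BART prior}, a version of that of Chipman et al.\ (2010), has any fixed $T$. Tree $t$ has $\Sigma_t=K^tI$, or $\lambda_t\asymp1/\sqrt{K^t}$.
\end{itemize}
Two elementary estimates for these priors are needed.

\begin{lemma}\label{prior}
Under the CART and BART priors, the following hold with constants independent of $n$, $p$ and the design.
\begin{itemize}
\item[(a)] For each $s>0$, $\E_\Q e^{sK^t}\le C_s<\infty$.
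\item[(b)] If $f_0\in\mH_p^\alpha$ and $m\in\{1,2,4,\dots\}$ satisfies $m^p\le n$, then
\[
\rho_n\lesssim m^p\log(np)+n\min\{1,(p/m^2)^\alpha\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Section \ref{pf:prior}.
\end{proof}

\section{One Partition at a Time}
As in Castillo and Rousseau (2015) and R19, each ensemble has its own centering
\[
\widehat\Psi_\mE=\Psi(f_0^\mE)+a_\mE'\varepsilon/n=a_\mE'Y/n .
\]
The theorems of R19 are stated with $\widehat\Psi_\mE$, while frequentist coverage calls for $\Psi_n$. We treat both by bounding
\[
w_n=\max_{\Psi^*\in\{\widehat\Psi_\mE,\,\Psi_n\}}\E\,W\Big(\Pi\big[\sqrt n(\Psi(f)-\Psi^*)\in\cdot\mid Y\big],\ \mN(0,\|a\|_L^2)\Big).
\]
For each $\mE$, choose a vector $v=(v^1,\dots,v^T)$ with $Xv=a_\mE/\sqrt n$. The Fisher information of the prior on heights in the direction $v$ is
\[
J=\sum_t (v^t)'\Sigma_t^{-1}v^t\quad\text{(Gaussian)},\qquad J=\sum_t\lambda_t^2\|v^t\|_2^2\quad\text{(Laplace)}.
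\]

\begin{proposition}\label{prop}
For any prior on $\mE$, with Gaussian or Laplace step heights,
\[
w_n\le\sqrt{\rho_n\,\E J}+2\sqrt{\rho_n\,\E\|a-a_\mE\|_L^2}.
\]
\end{proposition}
\begin{proof}
Section \ref{pf:prop}.
\end{proof}

The first term plays the role of the change of measure condition of R19, and the second that of the no-bias condition. For a single tree, let $\sqrt n\,v_k$ be the average of $a$ over the design points in $\Omega_k$, or zero if there are none. For bounded $a$, the heights of the CART prior then give
\begin{equation}\label{J}
J\lesssim\|v\|_2^2\lesssim K/n .
\end{equation}
The case of a fixed partition is now immediate.

\begin{theorem}\label{fixed}
Let $p=1$, $x_i=i/n$, $f_0\in\mH_1^\alpha$ and $a\in\mH_1^\gamma$, with $1/2<\alpha\le1$ and $\gamma>1/2$. Fix a partition into $K=\lfloor(n/\log n)^{1/(2\alpha+1)}\rfloor$ intervals, each containing $\asymp n/K$ design points, and take step heights as in the CART prior. Then $w_n\to0$.
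\end{theorem}
\begin{proof}
Section \ref{pf:fixed}.
\end{proof}

\section{Adaptive Priors}
When the partition is random, the posterior selects it to fit $f_0$, whereas Proposition \ref{prop} needs it to fit $a$. Self-similarity links the two requirements.

\subsection{Self-similarity}
Let $p=1$. Write $\mu(\Omega)$ for the fraction of design points in $\Omega$ and $\mathrm{diam}(\Omega)$ for the largest distance between two of them. Put
\[
\mathrm{diam}^2(\mT)=\sum_k\mu(\Omega_k)\,\mathrm{diam}^2(\Omega_k).
\]

\begin{definition}[R19]
A function $f_0\in\mH_1^\alpha$ is self-similar if, for some constants $M,D>0$, every tree partition with $\mathrm{diam}(\mT)\le D$ satisfies
\[
\|f_0-f_0^\mT\|_L^2\ge M\,\mathrm{diam}(\mT)^{2\alpha}.
\]
\end{definition}

Section 5 of R19 assumes a regular design. We need only that
\begin{equation}\label{ties}
\tau_n:=\max_x\mu(\{x\})\to0,
\end{equation}
which holds, for example, whenever the design points are distinct. Regularity implies \eqref{ties}. Indeed, it is a condition on the partitions of $[0,1]$ obtained from $s$ rounds of median splits, for every $s$. Their cells contain at most $\lceil n/2^s\rceil$ points, and tied points share a cell.

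\begin{lemma}\label{ss}
Assume \eqref{ties}. Let $f_0\in\mH_1^\alpha$ be self-similar and let $a\in\mH_1^\gamma$, with $0<\gamma\le\alpha\le1$. For large $n$, uniformly over all tree partitions,
\[
\|a-a_\mT\|_L^2\lesssim\|f_0-f_0^\mT\|_L^{2\gamma/\alpha}.
\]
\end{lemma}
\begin{proof}
H\"older continuity and concavity give
\[
\|a-a_\mT\|_L^2\lesssim\sum_k\mu(\Omega_k)\,\mathrm{diam}(\Omega_k)^{2\gamma}\le\mathrm{diam}(\mT)^{2\gamma}\le1 .
\]
This settles the case $\mathrm{diam}(\mT)\le D$. Otherwise it suffices to show that $\|f_0-f_0^\mT\|_L\gtrsim1$.

Refine $\mT$ step by step. At each step take a cell with at least two distinct design values and cut off its smallest or its largest value, whichever is closer to its neighbor in the cell. A cell with three or more values keeps at least half its diameter and loses mass at most $\tau_n$. A cell with two values contributed at most $2\tau_n$ to the squared diameter. So one step takes a squared diameter $d^2$ to at least $d^2/4-2\tau_n$. The process ends at diameter zero, and the first refinement $\mT'$ with $\mathrm{diam}(\mT')\le D$ has $\mathrm{diam}^2(\mT')\ge D^2/8$ for large $n$. Hence
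\[
\|f_0-f_0^\mT\|_L^2\ge\|f_0-f_0^{\mT'}\|_L^2\ge M(D^2/8)^\alpha.\qedhere
\]
\end{proof}

\subsection{Adaptive BvM for Smooth Weights when $p=1$}
The following is the main theorem of R19, with a rate added.

\begin{theorem}\label{main}
Let $p=1$ and let the design satisfy \eqref{ties}. Let $f_0\in\mH_1^\alpha$ be self-similar and let $a\in\mH_1^\gamma$, with $1/2<\alpha\le1$ and $\gamma>1/2$. Under the CART prior, with either prior on partitions and with Gaussian or Laplace step heights,
\[
w_n\lesssim n^{-\frac{\min(\alpha,\gamma)-1/2}{2\alpha+1}}\log^{3/2}n\longrightarrow0 .
\]
In particular, the posterior laws of $\sqrt n(\Psi(f)-\widehat\Psi_\mT)$ and of $\sqrt n(\Psi(f)-\Psi_n)$ are asymptotically $\mN(0,\|a\|_L^2)$, in probability under \eqref{model}.
\end{theorem}
\begin{proof}
Section \ref{pf:main}.
\end{proof}

\subsection{BvM for the Average of a Forest when $p\ge1$}
Every ensemble represents a constant weight exactly. The second term of Proposition \ref{prop} then vanishes, and self-similarity is not needed.

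\begin{theorem}\label{forest}
Let $p\ge1$, $a\equiv1$ and $f_0\in\mH_p^\alpha$ with $0<\alpha\le1$. Under the BART prior, with either prior on partitions and with Gaussian or Laplace step heights, and for any design,
\[
w_n\lesssim n^{-\alpha/(2\alpha+p)}\sqrt{\log n}\longrightarrow0 .
\]
If $p$ and $f_0$ vary with $n$, with a common constant in the definition of $\mH_p^\alpha$, then $w_n\to0$ still holds when $p\le\log n/\log\log n$. For Laplace heights it holds whenever $\log p\lesssim n$.
\end{theorem}
\begin{proof}
Section \ref{pf:forest}.
\end{proof}

\begin{remark}\rm
Theorem 5.2 of R19 also assumes a regular design, $1/2\le\alpha<1$ and $\log p\lesssim n$. For a given $f_0$ the dimension is fixed, so the last condition is automatic and the first assertion above contains that theorem. If $p$ is allowed to grow, the proof in R19 requires $n^{-\alpha/(2\alpha+p)}\log n\to0$. This forces $p\le\log n/\log\log n$ eventually, which the second assertion covers. For Gaussian heights and faster growth of $p$, neither proof applies and we make no claim.
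\end{remark}

\section{Discussion}
The argument replaces posterior concentration by moment bounds in terms of the single number $R_n$. It also shows where each hypothesis of Theorem \ref{main} is used. The condition $\alpha>1/2$ makes the prior flat enough in the direction $v$. Self-similarity and $\gamma>1/2$ make the projection of $a$ accurate enough, and self-similarity enters only through the conclusion of Lemma \ref{ss}. The proof does rely on Gaussian errors and on the linearity of $\Psi$. Together they make the centered functional exactly a directional derivative of the log-likelihood, up to sign.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}
Fix $\mE$ and $Y$. Put $\sigma=\|a_\mE\|_L$, $b=\|a-a_\mE\|_L$ and
\[
Z=\sqrt n\big(\Psi(f)-\widehat\Psi_\mE\big)=(Xv)'(X\beta-Y),\qquad S=\partial_v\log\pi(\beta\mid\mE),
\]
where $\partial_v$ is the derivative in $\beta$ along $v$. The posterior density $\pi(\beta\mid\mE,Y)$ is proportional to $e^{-\|X\beta-Y\|_2^2/2}\pi(\beta\mid\mE)$. Hence
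\[
\partial_vZ=\sigma^2\qquad\text{and}\qquad\partial_v\log\pi(\beta\mid\mE,Y)=S-Z\quad\text{a.e.}
\]
Let $g$ be a $C^1$ function with $g$ and $g'$ bounded. The function $g(Z)\pi(\beta\mid\mE,Y)$ is locally Lipschitz in $\beta$. It and its derivative along $v$ are integrable, because the likelihood is bounded and the prior has all moments. That derivative therefore integrates to zero, which gives
\begin{equation}\label{ibp}
\E[Zg(Z)-\sigma^2g'(Z)\mid\mE,Y]=\E[Sg(Z)\mid\mE,Y].
\end{equation}

By mollification, the supremum defining $W$ may be restricted to smooth $h$ with $|h'|\le1$ and $h''$ bounded. For such $h$ take the classical solution of Stein's equation (Stein, 1972; Barbour, 1990),
\[
g(z)=\int_0^1\E h'(z_r)\,dr,\qquad z_r=rz+\sqrt{1-r^2}\,\sigma N .
\]
Clearly $|g|\le1$ and $g'$ is bounded. Gaussian integration by parts gives $\frac{d}{dr}\E h(z_r)=z\E h'(z_r)-r\sigma^2\E h''(z_r)$. Integrating over $r$ yields $h(z)-\E h(\sigma N)=zg(z)-\sigma^2g'(z)$. So \eqref{ibp} implies
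\[
\big|\E[h(Z)\mid\mE,Y]-\E h(\sigma N)\big|\le\E[\,|S|\mid\mE,Y].
\]

Replacing $\sigma$ by $\|a\|_L$ changes the left side by at most $b$. Replacing $\widehat\Psi_\mE$ by $\Psi_n$ changes it by at most
\[
|(a-a_\mE)'Y|/\sqrt n=|(a-a_\mE)'(Y-f)|/\sqrt n=b\,|G|.
\]
Here we used that $a-a_\mE$ is orthogonal to $f$, and $G$ is the component of $Y-f$ along the unit vector in the direction $a-a_\mE$ (with $G=0$ if $b=0$). Now average over $\mE$ given $Y$, take the supremum over $h$, and average over $Y$. This gives
\begin{equation}\label{raw}
w_n\le\E|S|+\E b+\E\,b|G| .
\end{equation}

Under $\Q$ and given $\mE$, the variable $G$ is standard normal or zero. Likewise $S$ is $\mN(0,J)$ for Gaussian heights. For Laplace heights, $S=-\sum_{t,k}\lambda_tv_k^t\,\mathrm{sign}(\beta_k^t)$ is a weighted sum of independent symmetric signs, and the squared weights add up to $J$. Since $\cosh x\le e^{x^2/2}$, Lemma \ref{transfer} applies in all cases to $G$ and to $S/\sqrt J$ (read as zero if $J=0$). Thus $\E G^2\le\rho_n$ and $\E(S^2/J)\le\rho_n$. Apply the Cauchy-Schwarz inequality to each term of \eqref{raw} and use $\rho_n\ge1$. \qed

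\subsection{Proof of Lemma \ref{prior}}\label{pf:prior}
(a) This is clear for the Poisson prior. The Galton-Watson tree is finite, because the expected number of nodes at depth $l$ is at most $\prod_{j<l}2p_j\to0$. There are at most $4^k$ binary tree shapes with $k$ internal nodes. When these nodes are listed by depth, the $i$th has depth at least $\lfloor\log_2i\rfloor$. Hence
\[
\Pi(K^t=k+1)\le\prod_{i=1}^k4p_{\lfloor\log_2i\rfloor}.
\]
Since $p_l\downarrow0$, the ratio test proves (a).

(b) Bisect $[0,1]^p$ repeatedly into $m^p$ cubes of side $1/m$. Skip every cut that leaves no design point on one side. Lower each remaining cut to the largest coordinate value among the design points on its lower side. This gives a tree partition $\mT^*$ with $K^*\le m^p\le n$ cells, and the design points of each cell lie in one cube.

Under either prior, $\mT^*$ has probability at least $e^{-CK^*\log(np)}$. For the Poisson prior, use $K^*!\le n^{K^*}$ and $|\mathcal V^{K^*}|\le(K^*np)^{K^*}$. For the Galton-Watson prior, each split has probability at least $qn^{-\delta}/(np)$, and each leaf stays unsplit with probability at least $1-q$.

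Let $\beta^*$ be the heights of $f_0^{\mT^*}$. Let $B$ be the event that $\mT^t=\mT^*$ and $|\beta_k^t-\beta_k^*/T|\le1/n$ for all $t$ and $k$. On $B$,
\[
\|f-f_0\|_2^2\lesssim1+n\min\{1,(p/m^2)^\alpha\}.
\]
Also on $B$, the heights are bounded, and either the eigenvalues of $\Sigma_t$ lie in $[c,Cn]$ or $n^{-1/2}\lesssim\lambda_t\lesssim1$. So each $\beta^t$ has prior density at least $(Cn)^{-K^*/2}e^{-CK^*}$ on a box of volume $(2/n)^{K^*}$. Thus $-\log\Pi(B)\lesssim m^p\log(np)$, and \eqref{resolv} proves (b). \qed

\begin{remark}\rm
The variant $p_l=q^l$ of Ro\v{c}kov\'a and Saha (2019), with $q\in(0,1)$ fixed, is covered too. Part (a) is unchanged. In (b), the tree $\mT^*$ has depth at most $\log_2n$, so $p_l\ge n^{-C}$ on it. If $\mT^*$ has no split, add any available one, because now $p_0=1$.
\end{remark}

\subsection{Proof of Theorem \ref{fixed}}\label{pf:fixed}
Every cell has diameter $\lesssim1/K$, so $\|a-a_\mT\|_L\lesssim K^{-\gamma}$ and $\|f_0-f_0^\mT\|_L\lesssim K^{-\alpha}$. Taking $B$ as in Section \ref{pf:prior}, with the given partition as $\mT^*$, yields $\rho_n\lesssim K\log n+nK^{-2\alpha}\lesssim K\log n$. By Proposition \ref{prop} and \eqref{J},
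\[
w_n\lesssim\big(K/\sqrt n+K^{1/2-\gamma}\big)\sqrt{\log n},
\]
which tends to zero because $\alpha,\gamma>1/2$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf:main}
Replacing $\gamma$ by $\min(\alpha,\gamma)$, we may assume $\gamma\le\alpha$. Put $k_n=n^{1/(2\alpha+1)}$. Lemma \ref{prior}(b) with $k_n/2<m\le k_n$ gives $\rho_n\lesssim k_n\log n$. Lemma \ref{transfer} with $H=K$, together with Lemma \ref{prior}(a), then gives
\begin{equation}\label{EK}
\E K\lesssim k_n\log n .
\end{equation}

Next we bound the approximation error of $f_0$. Let $u$ be the unit vector in the direction $f_0-f_0^\mT$, or zero if this difference vanishes. Since $u$ is orthogonal to both $f_0^\mT$ and $f$,
\begin{equation}\label{split}
\|f_0-f_0^\mT\|_2=u'f_0=u'(Y-f)-u'\varepsilon .
\end{equation}
Under $\Q$ and given $\mT$, the term $u'(Y-f)$ is standard normal or zero. Its second moment under $\P$ is therefore at most $\rho_n$, by Lemma \ref{transfer}.

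For the other term, note that $u=u_{\mathcal P}$ depends on $\mT$ only through the division $\mathcal P$ of the ordered design into $|\mathcal P|\le K$ non-empty runs. For $1\le j\le n$, there are at most $n^{j-1}$ divisions into $j$ runs. Hence
\[
\E\,e^{(u'\varepsilon)^2/4-K\log n}\le\sum_{\mathcal P}n^{-|\mathcal P|}\,\E\,e^{(u_{\mathcal P}'\varepsilon)^2/4}\le\sqrt2 .
\]
By Jensen's inequality, $\E(u'\varepsilon)^2\le4(\E K)\log n+2$. Now \eqref{EK} and \eqref{split} give
\[
\E\|f_0-f_0^\mT\|_L^2\lesssim\frac{k_n\log^2n}{n}=k_n^{-2\alpha}\log^2n .
\]

By Lemma \ref{ss} and the concavity of $x\mapsto x^{\gamma/\alpha}$, it follows that $\E\|a-a_\mT\|_L^2\lesssim k_n^{-2\gamma}\log^2n$. By \eqref{J} and \eqref{EK}, $\E J\lesssim k_n^{-2\alpha}\log n$. Proposition \ref{prop} yields
\[
w_n\lesssim k_n^{1/2-\alpha}\log n+k_n^{1/2-\gamma}\log^{3/2}n,
\]
which is the stated bound. \qed

\subsection{Proof of Theorem \ref{forest}}\label{pf:forest}
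Here $a_\mE=a$. Let $v$ equal $1/\sqrt n$ on every cell of the first tree and zero elsewhere, so that $Xv=a/\sqrt n$. Then $J=1/n$ for Gaussian heights, and $J=\lambda_1^2K^1/n\lesssim1/n$ for Laplace heights. Proposition \ref{prop} gives
\[
w_n\lesssim\sqrt{\rho_n/n}.
\]
For fixed $p$, apply Lemma \ref{prior}(b) with $m\asymp n^{1/(2\alpha+p)}$. For $p\le\log n/\log\log n$, apply it with $\frac12\sqrt{\log n}<m\le\sqrt{\log n}$. Then $m^p\le\sqrt n$ and $p/m^2\to0$, so $\rho_n=o(n)$.

Finally, let the heights be Laplace and $\log p\lesssim n$. Taking $m=1$ gives $R_n\lesssim n$. Lemmas \ref{transfer} and \ref{prior}(a) give $s\,\E K^1\le R_n+\log C_s$ for every $s>0$, so $\E K^1=o(n)$. Since $|S|\le\lambda_1K^1/\sqrt n\lesssim\sqrt{K^1/n}$ and $b=0$, the bound \eqref{raw} shows that $w_n\to0$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

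Barbour, A. D. (1990). Stein's method for diffusion approximations. {\sl Probab. Theory Related Fields} 84, 297--322.

Barron, A. R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In {\sl Bayesian Statistics 6}, 27--52.

Breunig, C., Liu, R. and Yu, Z. (2025). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.

Castillo, I. and Ro\v{c}kov\'a, V. (2021). Uncertainty quantification for Bayesian CART. {\sl Ann. Statist.} 49, 3482--3509.

Castillo, I. and Rousseau, J. (2015). A Bernstein-von Mises theorem for smooth functionals in semiparametric models. {\sl Ann. Statist.} 43, 2353--2383.

Chipman, H., George, E. and McCulloch, R. (1998). Bayesian CART model search. {\sl J. Amer. Statist. Assoc.} 93, 935--948.

Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. {\sl Ann. Appl. Stat.} 4, 266--298.

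Denison, D., Mallick, B. and Smith, A. (1998). A Bayesian CART algorithm. {\sl Biometrika} 85, 363--377.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. {\sl Comm. Pure Appl. Math.} 28, 1--47.

Freedman, D. (1999). On the Bernstein-von Mises theorem with infinite-dimensional parameters. {\sl Ann. Statist.} 27, 1119--1140.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. {\sl Ann. Statist.} 49, 182--202.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. {\sl Ann. Statist.} 34, 837--877.

Ley, C., Reinert, G. and Swan, Y. (2017). Distances between nested densities and a measure of the impact of the prior in Bayesian statistics. {\sl Ann. Appl. Probab.} 27, 216--241.

Rivoirard, V. and Rousseau, J. (2012). Bernstein-von Mises theorem for linear functionals of the density. {\sl Ann. Statist.} 40, 1489--1523.

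Ro\v{c}kov\'a, V. (2019). On semi-parametric Bernstein-von Mises theorems for BART. arXiv:1905.03735. See also: On semi-parametric inference for BART, {\sl PMLR} 119 (2020), 8137--8146.

Ro\v{c}kov\'a, V. and Saha, E. (2019). On theory for BART. {\sl PMLR} 89, 2839--2848.

Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. {\sl Ann. Statist.} 48, 2108--2131.

Rosa, P. (2026). Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\sl Proc. Sixth Berkeley Symp.} 2, 583--602.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. {\sl Ann. Statist.} 34, 2180--2210.

\endgroup
\end{document}
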